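# A Universal Procedure for Private Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between privacy and query complexity for an arbitrary sequential decision task. A learner evaluates a function of an unknown vector by submitting threshold queries, while an adversary sees the queries but not the responses. We show that the tradeoff is determined, up to polynomial factors, by one cover number that can be read from the task. As a consequence, the weakest natural form of privacy implies the strongest. Suppose that for each prior some randomized strategy uses $n$ queries, is usually correct, and reveals $k$ bits on average. Then a single deterministic strategy uses $O(k^2n^2)$ queries, is always correct, and leaks $O(k^3\log n)$ bits against every prior and every adversarial goal. We give an explicit procedure that converts any non-private strategy into one with guarantees of this form. We also show that concealing an unknown value costs at most quadratically more than concealing a known one, up to a logarithmic term. The quadratic losses are unavoidable.

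## 1. Introduction

A decision maker who gathers data adaptively discloses part of what she finds, because each question she asks depends on the answers she has already received. Tsitsiklis, Xu and Xu (2021) introduced Private Sequential Learning to quantify this effect. In their model, a *learner* locates a scalar by comparing it with thresholds of her choice, and an *adversary* tries to infer the scalar from the thresholds alone. They determined the query complexity of this search up to explicit additive terms. They closed by asking whether there is a general tradeoff between privacy and complexity in sequential decision making, and whether a universal procedure can design efficient private strategies.

The present paper answers both questions for all tasks that can be posed with threshold queries on an unconstrained vector. Informally, a database holds a vector $v^*$, and the learner wants the value $f(v^*)$ of a known function $f$. She may ask whether any given coordinate reaches any given threshold. The function is arbitrary: it may be a location, an optimal action, or a yes-or-no decision. We measure privacy by the largest factor by which the queries can improve the adversary's chance of success at any inference.

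Some tasks can be completed quickly while disclosing almost nothing. Others force the learner to disclose nearly all of $v^*$ in order to obtain one bit. What distinguishes the two kinds? Does it help to randomize, to know the prior, or to tolerate errors? Can a good strategy be found mechanically?

### 1.1. Motivating Examples

*Example 1: testing prices in many markets.* A firm runs price experiments in $d$ markets, and a competitor sees the test prices. Each experiment reveals whether the valuation in one market reaches the test price. The firm may want to know the highest valuation, or whether the valuations together cover a fixed cost. We will see that these two objectives lie at opposite ends of the tradeoff.

*Example 2: consulting encrypted records.* An organization evaluates a decision rule by fetching fields of an encrypted record from a read-only server. The server cannot read the fields, but it sees which ones are fetched. The organization has a decision tree for its rule, and wants an equivalent tree whose access pattern discloses as little as possible.

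### 1.2. Preview of the Main Results

The *leakage* of a deterministic strategy is the logarithm of the number of query sequences that it can produce. (Logarithms are in base 2.) Leakage $K$ improves the adversary's chance of success by a factor of at most $2^K$, whatever the prior and the goal.

Expand $f$ as a polynomial in the responses. Let $2^{\sigma(g)}$ be the least number of sets of $g$ queries needed for every monomial to lie inside one of them. We prove the following.

1. *The tradeoff.* The function $\sigma$ determines the achievable pairs of query complexity and leakage, up to polynomials. This holds for deterministic and randomized learners alike.
2. *A universal procedure.* If bounded-error strategies tailored to the prior need only $n$ queries and $k$ bits of mutual information, then one exact deterministic strategy needs only $O(k^2n^2)$ queries and leakage $O(k^3\log n)$. With larger powers of $k$ and $\log n$, such a strategy can be computed in polynomial time from the table of any non-private strategy.
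3. *Concealing the unknown.* Suppose that a learner who already knows $v^*$ can verify the answer with $n$ queries while revealing $k$ bits. Then a learner who does not know $v^*$ can find the answer with $O(kn^2)$ queries and leakage about $k^2$. This extends to approximate answers.

The bounds in the first two items involve neither the dimension nor the resolution. The exponent of $n$ is optimal throughout, and so is the exponent of the leakage in the third item.

### 1.3. Related Work

Earlier results on learner privacy concern particular tasks. Xu (2018) determined the leading term of the Bayesian complexity of locating a scalar. Xu, Xu and Yang (2021a) sharpened the bounds and treated noisy responses and the location of a vector. The same authors (2021b) treated univariate and separable convex optimization. These papers fix the adversary's goal, whereas our criterion is uniform over goals. The criterion itself is standard, and is known as min-capacity or maximal leakage (Alvim et al. 2012, Issa et al. 2020).

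When only queries are counted, randomness gives at most a polynomial saving for total Boolean functions. Nisan (1991) proved a cubic bound, which Kothari (2026) recently improved. Closest to our results are the analogous theorems for the number of leaves of a decision tree (Chattopadhyay et al. 2023) and for the number of monomials (Knop et al. 2021, Chattopadhyay et al. 2025). Those measures do not capture privacy, because they charge for responses that the adversary never sees. The parity of $d$ bits needs $2^d$ leaves and $2^d-1$ monomials, yet it has zero leakage. Oblivious memory (Goldreich and Ostrovsky 1996) does hide access patterns, but it rewrites the database.

Our proofs borrow several ideas. The use of a largest monomial is due to Nisan and Smolensky (see Buhrman and de Wolf 2002) and to Midrijānis (2004). Querying quantiles of a reweighted distribution goes back to Horstein (1963). The potential argument is that of multiplicative weights (Littlestone and Warmuth 1994), and Hardt and Rothblum (2010) used the scarcity of such updates to obtain differential privacy. Lemma 7.4 follows the fingerprint idea of the container method (Balogh et al. 2015, Saxton and Thomason 2015). Theorem 4.3 parallels the quadratic simulation of nondeterministic communication by Aho et al. (1983).

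### 1.4. Organization

Section 2 gives the model and Section 3 the notions of privacy. Section 4 states the results, and Section 5 illustrates them. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes. The appendices treat tightness and the case of a fixed adversarial goal.

## 2. The Model

The *true value* $v^*$ lies in $\mathcal X=\{0,1,\dots,M-1\}^d$, where $M\ge2$. A *query* is a pair $q=(i,t)$ with $1\le i\le d$ and $1\le t\le M-1$. Its *response* at $x\in\mathcal X$ is
$$q(x)=\mathbb I(x_i\ge t).$$
A *task* is any function $f$ defined on all of $\mathcal X$. The search problem of Tsitsiklis, Xu and Xu corresponds to $d=1$, $M=1/\epsilon$ and $f(x)=x$. The case $M=2$ contains every function of a table of bits.

A query *separates* $x$ and $y$ if $q(x)\ne q(y)$, and a set of queries separates them if one of its members does. A query *cuts* a subset of $\mathcal X$ if it is not constant on it. For a set $S$ of queries, the *cell* $W_S(x)$ consists of the points that $S$ does not separate from $x$. Every cell is a box, that is, a product of intervals.

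### 2.1. Learner Strategy

A strategy has access to a random seed with finitely many values, independent of $v^*$. Given the seed and the past responses, it either submits a query or stops with an output. It has *length* $N$ if it never submits more than $N$ queries. It is *deterministic* if it ignores the seed, and *exact* if it always outputs $f(v^*)$.

### 2.2. Information Available to the Adversary

The adversary knows the task and the strategy. She observes the entire query sequence $\overline Q$, including its order and length. She sees neither the seed nor the responses.

## 3. Private Learner Strategies

### 3.1. Information Sets and Leakage

The *information set* $\mathcal I(\overline q)$ consists of the true values that can produce the sequence $\overline q$. Under a deterministic strategy, the nonempty information sets partition $\mathcal X$.

**Definition 3.1.** The *leakage* of a deterministic strategy is the logarithm of the number of its nonempty information sets. We write $K^*(N)$ for the least leakage of an exact deterministic strategy of length $N$, with $K^*(N)=\infty$ if there is none.

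To interpret this, fix a prior $\mu$ and a family $\mathcal B$ of subsets of $\mathcal X$, such as the balls of a given radius. The adversary succeeds if she names a member of $\mathcal B$ that contains $v^*$. Without the queries, her best chance is $p_0=\max_{U\in\mathcal B}\mu(U)$. Against a strategy with leakage $K$, it is
$$\sum_{\overline q}\max_{U\in\mathcal B}\mu\big(U\cap\mathcal I(\overline q)\big)\le 2^Kp_0 .$$
Equality holds when $\mu$ is uniform and $\mathcal B$ consists of singletons. Thus the learner has Bayesian privacy level $L$ whenever $L\le 2^{-K}/p_0$, for all priors and goals at once.

### 3.2. Two Weaker Requirements

We compare this demanding guarantee with two permissive ones. Throughout, $n\ge2$ and $1\le k\le n$ are integers, and $I$ denotes mutual information. (A strategy of length $n$ never reveals more than $n$ bits.)

**Definition 3.2.** A task is *$(n,k)$-learnable* if, for every prior on $v^*$, some randomized strategy of length $n$ satisfies
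$$\mathbb P\big(\text{output}\ne f(v^*)\big)\le 1/3\qquad\text{and}\qquad I(v^*;\overline Q)\le k .$$

Here the strategy may depend on the prior, and both conditions need only hold on average.

The second requirement concerns a learner who knows $v^*$ and only has to confirm the answer. We allow approximate answers. Let $F$ be a vector-valued function on $\mathcal X$, with distances in the sup-norm, and let $\epsilon\ge0$. A set $S$ of queries *certifies* $x$ if $F(W_S(x))$ has diameter at most $\epsilon$. Equivalently, the responses to $S$ determine $F(x)$ within $\epsilon/2$. Exact tasks correspond to $\epsilon=0$.

**Definition 3.3.** The pair $(F,\epsilon)$ is *$(n,k)$-verifiable* if, for every prior, there is a random set $S$ of at most $n$ queries, jointly distributed with $v^*$, that certifies $v^*$ almost surely and has $I(v^*;S)\le k$.

The queries of any randomized strategy that is always accurate within $\epsilon/2$ form a certifying set, so this definition includes such strategies.

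### 3.3. The Cover Number of a Task

For a set $T$ of queries in distinct coordinates, let $\chi_T(x)=\prod_{q\in T}q(x)$. In a single coordinate, the constant function and the $M-1$ queries form a basis of the real functions. Hence the $\chi_T$ form a basis of the real functions on $\mathcal X$. For each value $a$ of $f$, there is therefore a unique expansion
$$\mathbb I\big(f(x)=a\big)=\sum_T c_{a,T}\,\chi_T(x).\tag{1}$$

**Definition 3.4.** An *interaction* of $f$ is a subset of some $T$ for which some $c_{a,T}$ is nonzero. A *$g$-cover* of $f$ is a family of sets, each with at most $g$ queries, such that every interaction is contained in one of them. We write $\sigma(g)$ for the logarithm of the least size of a $g$-cover, with $\sigma(g)=\infty$ if there is none.

This definition involves no strategy, prior or adversary.

## 4. Main Results

In this section, $c$ is a sufficiently large absolute constant.

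**Theorem 4.1 (Privacy–Complexity Tradeoff).** *The following hold for every task.*

1. *Upper bound: if $\sigma(g)\le s$ for positive integers $g$ and $s$, then $K^*(cs^4g^2)\le cs^3$.*
2. *Lower bound: $K^*(N)\ge\sigma(N)$ for all $N$. Moreover, if the task is $(n,k)$-learnable, then*
$$\sigma(ckn)\le ck^2\log n .$$

In particular, a family of tasks admits polynomially many queries with polylogarithmic leakage if and only if it has covers by quasi-polynomially many sets of polynomial size. This is so whether privacy is understood as in Definition 3.1 or as in Definition 3.2.

**Theorem 4.2 (Universal Procedure).**

1. *Every $(n,k)$-learnable task satisfies*
$$K^*(ck^2n^2)\le ck^3\log n .$$
2. *There is an algorithm whose input is $n$, $k$, and any exact deterministic strategy of some length $D$, given as a table over the $2^D$ response strings. It either reports correctly that the task is not $(n,k)$-learnable, or executes an exact deterministic strategy with length $O(k^{10}n^2\log^4n)$ and leakage $O(k^6\log^3n)$. Its running time is polynomial in $n$ and the size of the table.*

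**Theorem 4.3 (Concealing the Unknown).** *If $(F,\epsilon)$ is $(n,k)$-verifiable, then some deterministic strategy of length $8(k+1)n^2$ always estimates $F(v^*)$ within $3\epsilon/2$, with leakage at most*
$$ck\,\big(k+\log\log|\mathcal X|\big).$$

The next result, proved in Appendix A, shows that polynomial losses are necessary.

**Proposition 4.4.**

1. *For all large $m$, there is an exact task with $\sigma(m-1)\le\log m$ that is both $(n,k)$-learnable and $(n,k)$-verifiable for $n=O(m\log m)$ and $k=O(\log^2m)$, and yet satisfies $N\,(K^*(N)+1)\ge m^2/50$ for all $N\ge1$.*
2. *For every fixed integer $\gamma\ge1$, there are $(n,k)$-learnable tasks with $k=n\to\infty$ and $K^*(n^\gamma)\ge k^{2-o(1)}$. There are also $(n,k)$-verifiable exact tasks with these properties and $\log\log|\mathcal X|=O(\log k)$.*

Thus $n^2$ in Theorems 4.2 and 4.3, and $g^2$ in Theorem 4.1, cannot be replaced by smaller powers. The leakage exponent 2 in Theorem 4.3 is optimal, and the best exponent in Theorem 4.2 lies between 2 and 3.

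Two aspects of the scope of these results should be noted.

1. *Prior restrictions.* The learner must be correct on all of $\mathcal X$. If $v^*$ is promised to lie in an arbitrary subset, then Theorem 4.2 fails by an exponential margin (Appendix A).
2. *Fixed goals.* The theorems are informative when the optimal leakage is much smaller than the number of queries. They do not recover the sharp bounds known for a single fixed goal, where the behavior is different. Appendix B shows that, in the original scalar model, giving up randomness changes the price of privacy from additive to multiplicative.

## 5. Examples

**Locating the true value.** Let $f(x)=x$. Every set of queries in distinct coordinates is an interaction. For $d=1$ this gives $\sigma(g)=\log\lceil (M-1)/g\rceil$. That leakage is attained by bisecting over blocks of $g$ thresholds and then querying an entire block. For general $d$, a set of $g$ queries contains at most $(g/d)^d$ interactions of size $d$, so $\sigma(g)\ge d\log\big(d(M-1)/g\big)$.

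**The highest valuation.** Let $f(x)=\max_i x_i$. We have $\mathbb I(f(x)<t)=\prod_i\big(1-\mathbb I(x_i\ge t)\big)$, so all queries in an interaction have the same threshold. Hence $\sigma(d)\le\log M$, although the true value has $d\log M$ bits.

**Covering a fixed cost.** Let $f(x)=\mathbb I(\sum_ix_i\ge M)$, with $2\le d\le M$. A positive vector $t$ whose entries sum to $M$ is a minimal point at which $f=1$. The set $\{(i,t_i):i\le d\}$ therefore has coefficient 1 in the expansion of $f$, and
$$\sigma(g)\ge\log\binom{M-1}{d-1}-d\log\frac gd .$$
When $g$ is polynomial in $d\log M$ and $M$ is large, this one-bit decision forces a leakage of about $(d-1)\log M$.

## 6. Proof of the Upper Bounds: The Weighted Quantile Strategy

All of our upper bounds come from one strategy. It queries quantiles of a public weight function. The responses affect later queries only through a few choices from a short menu.

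### 6.1. The Strategy

The strategy has the following parameters:

- a *reference distribution* $\pi$ on sets of at most $n$ queries;
- a *menu* $\mathcal G$ of sets of at most $g$ queries;
- numbers $\beta>1$ and $p\in(0,1]$.

It keeps a weight $w(S)$ on each set, initially $\pi(S)$. The *mass* of a query $q$ is $\sum_{S\ni q}w(S)/\sum_Sw(S)$, so the masses sum to at most $n$. A *gap* is a maximal run $(i,t),(i,t+1),\dots,(i,t')$ of queries that have not been submitted. Round $j=1,2,\dots$ has two phases.

*Phase 1: Quantile queries.* Scan the queries of each coordinate in increasing order, adding up their masses. Whenever the running sum exceeds $p/g$, submit the current query, unless it was submitted before, and reset the sum to zero. This takes at most $ng/p$ queries. Afterward, every gap has mass at most $p/g$.

*Phase 2: Update.* Let $W_j$ be the cell of $v^*$ for all queries submitted so far. On the basis of $W_j$, either stop or select some $G_j\in\mathcal G$. The rules for doing so are given below, with ties broken in a fixed way. If the strategy continues, let $E_j$ be the union of the gaps that meet $G_j$. Multiply by $\beta$ the weight of every set that meets $E_j$.

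The queries in one coordinate that cut $W_j$ are consecutive, and none has been submitted. They thus lie in one gap, which gives the following fact.

> (G) If $G_j$ contains a query in coordinate $i$ that cuts $W_j$, then $E_j$ contains every query in coordinate $i$ that cuts $W_j$.

After $\ell$ updates, let $\operatorname{hit}(S)$ be the number of indices $j\le\ell$ for which $S$ meets $E_j$.

**Lemma 6.1.** *After $\ell$ updates,*
$$\sum_S\pi(S)\,\beta^{\operatorname{hit}(S)}\le\big(1+(\beta-1)p\big)^\ell.\tag{2}$$
*If no run makes more than $\ell_0$ updates, then the strategy has length at most $(\ell_0+1)ng/p$ and leakage at most $\ell_0\log(|\mathcal G|+1)$.*

*Proof.* The set $E_j$ consists of at most $g$ gaps, so its mass is at most $p$. The sets that meet it therefore carry at most a fraction $p$ of the weight. Each update thus multiplies the total weight by at most $1+(\beta-1)p$, which proves (2).

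A run with $\ell$ updates has $\ell+1$ rounds. By induction, the weights and queries of round $j$ are determined by $G_1,\dots,G_{j-1}$. The query sequence is thus determined by the list of selections, and there are at most $(|\mathcal G|+1)^{\ell_0}$ lists. ∎

### 6.2. Selecting from a Cover

**Lemma 6.2.** *Let $W$ be a box on which $f$ is not constant. There is an interaction $T$, all of whose queries cut $W$, with the following property. For each $x\in W$, some $y\in W$ with $f(y)\neq f(x)$ differs from $x$ only in the coordinates used by $T$.*

*Proof.* Choose $a$ so that $\mathbb I(f=a)$ is not constant on $W$. In (1), replace each query that does not cut $W$ by its constant value on $W$. This gives the unique expansion on $W$ in the products of queries that cut $W$, and each of its terms is indexed by an interaction. Let $T$ be a largest set with a nonzero coefficient. It is nonempty.

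Now fix the coordinates not used by $T$ at their values in $x$. Only terms indexed by supersets of $T$ can contribute to the coefficient of $\chi_T$, so that coefficient is unchanged. Hence $\mathbb I(f=a)$ is not constant on the resulting slice of $W$, which contains $x$. ∎

Suppose that the menu is a $g$-cover of $f$. The *cover rule* for Phase 2 is as follows. If $f$ is constant on $W_j$, stop and output its value. Otherwise, take the interaction $T_j$ that Lemma 6.2 gives for $W_j$, and select some $G_j\supseteq T_j$. The output is always correct.

For the analysis, let $y_j\in W_j$ be the point that Lemma 6.2 gives for $x=v^*$. A query that separates $v^*$ from $y_j$ cuts $W_j$ and lies in a coordinate used by $T_j$. By (G),
$$\text{every query that separates } v^* \text{ from } y_j \text{ belongs to } E_j.\tag{3}$$

The *sensitivity* of a Boolean function at a point is the number of single-bit changes that alter its value. Its *degree* is that of its real multilinear expansion. Nisan and Szegedy (1994) proved that a Boolean function with sensitivity $\ell$ at some point has degree at least $\sqrt{\ell/2}$.

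**Lemma 6.3.** *After $\ell$ updates under the cover rule, some $G\in\mathcal G$ has $\operatorname{hit}(G)\ge\sqrt{\ell/2}$.*

*Proof.* For each coordinate $i$, let $J_i$ be the set of $j\le\ell$ such that $T_j$ uses coordinate $i$. For $u\in\{0,1\}^\ell$, define $z(u)\in\mathcal X$ as follows. Its $i$th coordinate is that of $y_j$, where $j$ is the smallest index in $J_i$ with $u_j=1$. If there is no such index, it is $v^*_i$. Then $z(0)=v^*$, and the $j$th unit vector is mapped to $y_j$. The function
$$\psi(u)=\mathbb I\big(f(z(u))=f(v^*)\big)$$
therefore has sensitivity $\ell$ at $0$, and degree at least $\sqrt{\ell/2}$.

Fix a query $q$ in coordinate $i$, and let $J_q$ be the set of $j\in J_i$ for which $q$ cuts $W_j$. The boxes $W_j$ are nested, so $J_q$ is an initial segment of $J_i$. We claim that $q(z(u))$ depends only on the $u_j$ with $j\in J_q$. If one of these equals 1, then they determine $z(u)_i$. Otherwise, $z(u)_i$ is taken either from $v^*$ or from some $y_j$ for which $q$ does not cut $W_j$. In both cases $q(z(u))=q(v^*)$. This proves the claim.

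By (G), we have $q\in E_j$ for every $j\in J_q$. Hence $\chi_T(z(u))$ depends on at most $\operatorname{hit}(T)$ variables. By (1), the degree of $\psi$ is at most the largest value of $\operatorname{hit}(T)$ over interactions $T$. Every interaction lies in a member of $\mathcal G$, and the lemma follows. ∎

*Proof of Theorem 4.1, part 1.* Let $\mathcal G$ be a $g$-cover with at most $2^s$ members, and let $\pi$ be uniform on $\mathcal G$. Use the cover rule with $\beta=2$ and $p=1/\ell_0$, where $\ell_0=2(s+2)^2$. If a run made $\ell_0$ updates, then Lemma 6.3 and (2) would give
$$4=2^{-s}2^{s+2}\le(1+1/\ell_0)^{\ell_0}<e,$$
which is false. By Lemma 6.1, the length is $O(s^4g^2)$ and the leakage is $O(s^3)$. ∎

### 6.3. Selecting from a List of Certificates

We use a standard consequence of the data-processing inequality. Suppose that an event has probability $\alpha$ under the joint law of $(U,V)$, and probability $\alpha'$ under the product of the marginals. Then
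$$I(U;V)\ge\alpha\log\frac{\alpha}{\alpha'}+(1-\alpha)\log\frac{1-\alpha}{1-\alpha'}\ \ge\ \alpha\log\frac1{\alpha'}-1.\tag{4}$$

*Proof of Theorem 4.3.* Apply the first inequality in (4) to the event that $S$ certifies $v^*$, which has $\alpha=1$. It shows that, for every prior, some fixed set of at most $n$ queries certifies $v^*$ with probability at least $2^{-k}$. By the minimax theorem, there is a distribution $\pi$ on such sets with
$$\pi(S\text{ certifies }x)\ge2^{-k}\qquad\text{for every }x\in\mathcal X .$$
Draw $R=\lceil2^k\ln|\mathcal X|\rceil$ sets independently from $\pi$. By a union bound, with positive probability every $x$ is certified by one of them, which we call $S_x$. Fix such a list. Let the menu consist of the unions of two listed sets, so that $g=2n$ and $|\mathcal G|\le R^2$. Take $\beta=4$ and $p=1/4$.

In Phase 2, stop if $F(W_j)$ has diameter at most $3\epsilon$, and output the coordinatewise midpoint of its range. Otherwise, choose $y,y'\in W_j$ with $\|F(y)-F(y')\|>3\epsilon$, and select $G_j=S_y\cup S_{y'}$.

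We claim that every set $S$ that certifies $v^*$ meets $E_j$. The function $F$ varies by at most $\epsilon$ on each of the boxes $W_S(v^*)$, $W_{S_y}(y)$ and $W_{S_{y'}}(y')$. The first box therefore cannot meet both of the others. Suppose, without loss of generality, that it misses $W_{S_y}(y)$. These two boxes then have disjoint projections on some coordinate $i$. Each of $S$ and $S_y$ must thus contain a query in coordinate $i$ that separates $v^*$ from $y$. Both queries cut $W_j$, so the claim follows from (G).

Inequality (2) now gives $2^{-k}4^\ell\le2^\ell$, so $\ell\le k$. By Lemma 6.1, the length is at most $8(k+1)n^2$ and the leakage is at most $k\log(R^2+1)$. ∎

## 7. Proof of the Lower Bound

The inequality $K^*(N)\ge\sigma(N)$ is direct. Under an exact deterministic strategy, $\mathbb I(f=a)$ is a sum of indicators of final cells. The indicator of a cell $W_S(x)$ is a linear combination of the $\chi_T$ with $T\subseteq S$. Hence the query sequences, viewed as sets, form an $N$-cover.

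For the rest of the section, fix an $(n,k)$-learnable task. Its strategies may err and may change with the prior, so their query sequences need not form a cover. We first merge them into one distribution. We then use that distribution to count the small interactions, and finally show that the small interactions control all the others.

### 7.1. A Single Reference Distribution

A *challenge* is a list $(x;y_1,\dots,y_\ell)$ with $\ell\ge1$ and $f(y_j)\ne f(x)$ for all $j$. Repetitions are allowed. A set of queries *passes* the challenge if it separates $x$ from $y_j$ for at least $\ell/6$ indices $j$.

**Lemma 7.1.** *There is a distribution $\pi$ on sets of at most $n$ queries under which every challenge is passed with probability at least $2^{-15k}$.*

*Proof.* There are finitely many sets of queries. We identify challenges that are passed by the same sets, which leaves finitely many challenges. By the minimax theorem, it suffices to take an arbitrary random challenge $Z$ and find one set that passes it with probability at least $2^{-15k}$.

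Let $X$ be the first entry of $Z$, and let $X'$ be chosen uniformly from its other entries. Take the strategy that Definition 3.2 provides for the average of the laws of $X$ and $X'$. Run it on $X$ and on $X'$ with the same seed, and let $\overline Q$ be the query sequence on $X$.

The error probabilities of the two runs sum to at most $2/3$. If $\overline Q$ does not separate $X$ from $X'$, then the runs coincide and one of them errs. So $\overline Q$ separates $X$ from $X'$ with probability at least $1/3$. Let $\alpha$ be the probability that $\overline Q$ passes $Z$. Then $1/3\le\alpha+(1-\alpha)/6$, which gives $\alpha\ge1/5$.

Mutual information is nonnegative and concave in the input law, so $I(Z;\overline Q)=I(X;\overline Q)\le2k$. Let $\alpha'$ be the probability that an independent copy of $\overline Q$ passes $Z$. By (4),
$$\log(1/\alpha')\le5(2k+1)\le15k .$$
Some realization of that copy is the required set. ∎

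### 7.2. Counting Small Interactions

We use the theorem of Huang (2019): a Boolean function of degree $t$ has sensitivity at least $\sqrt t$ at some point.

**Lemma 7.2.** *Let $T$ be a nonempty interaction. With probability at least $2^{-15k}$, a set drawn from $\pi$ contains at least $\sqrt{|T|}/6$ members of $T$.*

*Proof.* For $q=(i,t)$, let $\partial_q$ be the operator that takes the value at $x_i=t$ minus the value at $x_i=t-1$. It maps $\chi_U$ to $\chi_{U\setminus\{q\}}$ if $q\in U$, and to zero otherwise. Applying these operators to (1) for all $q\in T$ gives
$$\sum_{U\supseteq T}c_{a,U}\,\chi_{U\setminus T}.$$
Since $T$ is an interaction, this is nonzero for some $a$ and some values of the coordinates not used by $T$. Fix those values, and restrict $x_i$ to $\{t-1,t\}$ for each $(i,t)\in T$. On this cube, $\mathbb I(f=a)$ is a Boolean function of $|T|$ bits with degree $|T|$.

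By Huang's theorem, some point $x$ of the cube has at least $\sqrt{|T|}$ neighbors in the cube at which $f$ takes a different value. Each neighbor is separated from $x$ by exactly one query, and these queries are distinct members of $T$. Apply Lemma 7.1 to the challenge formed by $x$ and these neighbors. ∎

Set
$$J=(180k)^2,\qquad r=12\sqrt J,\qquad B=3rn,$$
so that $15kr=J$. For a set $T$ of queries, define
$$\nu(T)=\sum_{U}\big(|U|-|T|\big)!\,,$$
where the sum runs over the interactions $U\supseteq T$ with $|U|\le J$. In particular, $\nu(\emptyset)$ counts the ordered interactions of size at most $J$.

**Lemma 7.3.** $\nu(\emptyset)<B^J$.

*Proof.* Draw $r$ sets independently from $\pi$, and fix an interaction of size at most $J$. At any stage, its members that have not yet appeared in a drawn set form an interaction. Suppose that there are $t\ge1$ of them. By Lemma 7.2, with conditional probability at least $2^{-15k}$ the next draw leaves at most
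$$t-\sqrt t/6\le\big(\sqrt t-1/12\big)^2 .$$
Each such draw lowers the square root of the number left by at least $1/12$. The whole interaction is therefore contained in the union of the $r$ sets with probability at least $2^{-15kr}=2^{-J}$.

That union has at most $rn$ members, so it contains at most $(rn+1)^J$ ordered sets of size at most $J$. Taking expectations gives $2^{-J}\nu(\emptyset)\le(rn+1)^J$. The lemma follows because $2(rn+1)<B$. ∎

### 7.3. Completing the Proof of the Lower Bound

**Lemma 7.4.** *Any task with $\nu(\emptyset)<B^J$ has a $(J+B)$-cover with fewer than $B^J$ members.*

*Proof.* Let $T$ be an interaction with $|T|\le J$. The definition of $\nu$ gives
$$\nu(T)=1+\sum_{q\notin T}\nu(T\cup\{q\}).$$
Consequently, the set
$$G(T)=T\cup\big\{q\notin T:\ \nu(T\cup\{q\})>\nu(T)/B\big\}$$
has at most $J+B$ members. There are at most $\nu(\emptyset)$ such sets.

Now let $U$ be an interaction of any size, and start from $T=\emptyset$. As long as $U\not\subseteq G(T)$, add to $T$ a member of $U\setminus G(T)$. The set $T$ remains an interaction, because it is a subset of $U$. Each step divides $\nu(T)$ by at least $B$. After $J$ steps we would have $1\le\nu(T)\le\nu(\emptyset)/B^J<1$. The process therefore stops earlier, with $U\subseteq G(T)$. ∎

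Since $k\le n$, we have $J+B=O(kn)$ and $J\log B=O(k^2\log n)$. Lemmas 7.3 and 7.4 thus complete the proof of Theorem 4.1.

### 7.4. The Universal Procedure

The objects built for the lower bound can now be supplied to the strategy of Section 6.

*Proof of Theorem 4.2.* For part 1, take the distribution $\pi$ of Lemma 7.1 and the menu of Lemma 7.4. Use the cover rule with $\beta=2^{12}$ and $p=2^{-12}$.

After $\ell\ge1$ updates, $(v^*;y_1,\dots,y_\ell)$ is a challenge. By (3), any set that passes it has $\operatorname{hit}(S)\ge\ell/6$. Inequality (2) then gives
$$2^{-15k}\,2^{2\ell}\le2^\ell,$$
so $\ell\le15k$. Here $g=O(kn)$ and $\log|\mathcal G|=O(k^2\log n)$. By Lemma 6.1, the length is $O(k^2n^2)$ and the leakage is $O(k^3\log n)$.

For part 2, the given strategy has at most $2^D$ final cells, and the indicator of each expands into at most $2^D$ terms. Adding these expansions yields (1). Every interaction is a subset of a query sequence, so there are at most $4^D$ interactions. We can thus list them and compute $\nu$ in polynomial time.

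If $\nu(\emptyset)\ge B^J$, report that the task is not $(n,k)$-learnable, which is correct by Lemma 7.3. Otherwise, form the cover of Lemma 7.4 and run the strategy from part 1 of Theorem 4.1, with $g=J+B$ and $s=\lceil J\log B\rceil$. This gives the stated length and leakage. There are $O(s^2)$ rounds. Each round scans the queries of positive mass, restricts (1) to a box, and updates at most $4^D$ weights, so it takes polynomial time. ∎

## 8. Conclusions and Future Work

For any task posed with threshold queries, the price of privacy is governed by the number of small query sets needed to cover the task's interactions. Randomness, knowledge of the prior, and tolerance for error each yield at most a polynomial advantage. Up to a logarithmic term, so does knowledge of the true value itself. The Weighted Quantile strategy attains all of these bounds.

Several questions remain. The best leakage exponent in Theorem 4.2 is not determined, and we do not know whether the cubic bound can be reached in polynomial time. It would also be useful to know which restrictions on the true value, and which richer families of queries, admit a similar characterization.

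## References

Aho, A. V., J. D. Ullman, M. Yannakakis (1983). On notions of information transfer in VLSI circuits. *STOC*.

Alvim, M. S., K. Chatzikokolakis, C. Palamidessi, G. Smith (2012). Measuring information leakage using generalized gain functions. *CSF*.

Ambainis, A., K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs (2017). Separations in query complexity based on pointer functions. *J. ACM* 64.

Balogh, J., R. Morris, W. Samotij (2015). Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28.

Buhrman, H., R. de Wolf (2002). Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 288.

Chattopadhyay, A., Y. Dahiya, S. Lovett (2025). Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963.

Chattopadhyay, A., Y. Dahiya, N. S. Mande, J. Radhakrishnan, S. Sanyal (2023). Randomized versus deterministic decision tree size. *STOC*.

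Chattopadhyay, A., N. S. Mande, S. Sherif (2020). The log-approximate-rank conjecture is false. *J. ACM* 67.

Goldreich, O., R. Ostrovsky (1996). Software protection and simulation on oblivious RAMs. *J. ACM* 43.

Hardt, M., G. N. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory* 9.

Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.* 190.

Issa, I., A. B. Wagner, S. Kamath (2020). An operational approach to information leakage. *IEEE Trans. Inform. Theory* 66.

Knop, A., S. Lovett, S. McGuire, W. Yuan (2021). Log-rank and lifting for AND-functions. *STOC*.

Kothari, R. (2026). Deterministic vs. randomized query complexity. arXiv:2612.04325.

Littlestone, N., M. K. Warmuth (1994). The weighted majority algorithm. *Inform. and Comput.* 108.

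Midrijānis, G. (2004). Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168.

Nisan, N. (1991). CREW PRAMs and decision trees. *SIAM J. Comput.* 20.

Nisan, N., M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

Raz, R., P. McKenzie (1999). Separation of the monotone NC hierarchy. *Combinatorica* 19.

Saxton, D., A. Thomason (2015). Hypergraph containers. *Invent. Math.* 201.

Tsitsiklis, J. N., K. Xu, Z. Xu (2021). Private sequential learning. *Oper. Res.* 69. arXiv:1805.02136.

Xu, J., K. Xu, D. Yang (2021a). Optimal query complexity for private sequential learning against eavesdropping. *AISTATS*. arXiv:1909.09836.

Xu, J., K. Xu, D. Yang (2021b). Learner-private convex optimization. *ICML*. arXiv:2102.11976.

Xu, K. (2018). Query complexity of Bayesian private learning. *NeurIPS*. arXiv:1911.06903.

## Appendix A. Proof of Proposition 4.4

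### A.1. The Number of Queries

Let $v^*$ orient the edges of the complete graph on $m$ vertices, with one bit per edge. Let $f$ indicate whether some vertex is a *sink*, meaning that all of its edges point to it. This is the function used by Chattopadhyay et al. (2020). There is at most one sink, so $f$ is a sum of $m$ terms, each involving only the edges at one vertex. Hence $\sigma(m-1)\le\log m$.

*The task is learnable and verifiable.* Start with every vertex as a candidate. Pick a uniformly random candidate $u$ and query all of its edges. If $u$ is a sink, output 1. Otherwise, keep only the candidates to which $u$ points, and repeat. Output 0 when no candidate remains, or after $t=\lceil\log 3m\rceil$ steps.

A sink is never discarded, and each step at least halves the expected number of candidates. The error probability is therefore at most $1/3$. There are at most $mt$ queries and at most $(m+1)^t$ query sequences. A learner who knows $v^*$ can always pick a candidate that points to fewer than half of the candidates. She then finds a sink, or an outgoing edge at every vertex, within $t$ steps.

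*Deterministic strategies are costly.* Consider an exact deterministic strategy with length $N$ and leakage $K$, and let $s=\lfloor K\rfloor+1$. We show that $Ns>m^2/50$.

On an input with a sink whose removal leaves no sink, every edge at the sink must be queried. Hence $N\ge m-1$, which settles the case $2s+1>m$.

Now suppose that $2s+1\le m$ and $Ns\le m^2/50$. Let $A$ be a uniformly random set of $2s+1\le3s$ vertices. A fixed query sequence contains $s$ disjoint edges inside $A$ with probability at most
$$\binom Ns\Big(\frac{3s}{m}\Big)^{2s}\le\Big(\frac{9eNs}{m^2}\Big)^s<2^{-s}.$$
There are fewer than $2^s$ query sequences. We can therefore fix $A$ so that none of them contains $s$ disjoint edges inside $A$.

Call the vertices of $A$ *active* at the start, and answer new queries as follows:

- An edge with exactly one active endpoint points to that endpoint.
- An edge with no active endpoint is oriented arbitrarily.
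- An edge with two active endpoints is oriented arbitrarily, and both endpoints become inactive.

These responses agree with some input, so the resulting query sequence is one of the strategy's. The edges of the third kind are disjoint, so there are at most $s-1$ of them. At least three vertices thus remain active at the end. No edge between them has been queried, and every queried edge at an active vertex points to it.

Orient all remaining edges between inactive and active vertices toward the active ones. We may now either make one active vertex a sink, or place all active vertices on a directed cycle, in which case there is no sink. Both inputs agree with the responses, which contradicts exactness. ∎

### A.2. The Leakage

We compose a Boolean function with an addressing gadget, in the spirit of Raz and McKenzie (1999). Let $h$ be a function of $m$ bits, with deterministic query complexity $D(h)$ and bounded-error randomized query complexity $R(h)$. The task $f_h$ has $m$ blocks, each with a $b$-bit address and $2^b$ data bits. It applies $h$ to the $m$ addressed bits.

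**Lemma A.1.** *If $N\le2^{b-1}$, then $f_h$ has $K^*(N)\ge D(h)$.*

*Proof.* Take an exact deterministic strategy with length $N$ and leakage $K$, and let $s=\lfloor K\rfloor+1$. Choose the addresses independently and uniformly. For a fixed query sequence, the events that it contains the addressed bit of each block are independent, and their probabilities sum to at most $N2^{-b}\le1/2$. The probability that at least $s$ of them occur is thus at most $2^{-s}$.

By a union bound, there are addresses for which every query sequence contains at most $K$ addressed bits. Fix these addresses and all other data bits. The strategy then computes $h$ with at most $K$ queries. ∎

The task $f_h$ is $(n,n)$-learnable with $n=(b+1)R(h)$. Ambainis et al. (2017) constructed total functions with $R(h)\to\infty$ and $D(h)\ge R(h)^{2-o(1)}$. Choose $b=O(\log R(h))$ so that $2^{b-1}\ge n^\gamma$. Lemma A.1 then gives the first assertion of part 2.

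For the second assertion, let $h$ be an OR of $t$ disjoint ANDs of $t$ bits each. Then $D(h)=t^2$, and every input is certified by $t$ bits. Each input of $f_h$ is thus certified by the addresses and addressed bits of $t$ blocks, and there are at most $(t^22^b)^t$ such sets of queries. So $f_h$ is $(n,n)$-verifiable with $n=t(b+1+2\lceil\log t\rceil)$. Choosing $b=O(\log t)$ with $2^{b-1}\ge n^\gamma$ completes the proof. ∎

Lemma A.1 holds, with the same proof, when $h$ is defined only under a promise. Let $h$ distinguish the zero string from strings with at least $m/2$ ones, where $m=2^{b/2}$. Reading two random addressed bits shows that $f_h$ is $(2b+2,2b+2)$-learnable under this promise. Yet $K^*(2^{b-1})\ge D(h)>m/2$. This is the exponential failure mentioned in Section 4.

## Appendix B. Deterministic Strategies for a Fixed Goal

In the model of Tsitsiklis, Xu and Xu (2021), the true value and the queries lie in $[0,1)$, and $2\epsilon<\delta\le1/L$. A strategy is $(\epsilon,\delta,L)$-private if it always estimates $v^*$ within $\epsilon/2$, and no nonempty information set can be covered by fewer than $L$ intervals of length $\delta$. Their randomized strategy uses $\lceil\log(1/(L\epsilon))\rceil+2L$ queries, and they left open whether a deterministic strategy can do comparably well. Counting information sets shows that it cannot.

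**Proposition B.1.** *Every deterministic $(\epsilon,\delta,L)$-private strategy of length $N$ satisfies*
$$N\ge L\log\frac{\delta}{2\epsilon(N+1)} .$$
*For fixed $\delta$ and $L$, the least such $N$ is $(1+o(1))L\log(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Each information set is a union of at most $N+1$ final cells, and accuracy forces each of these to have length at most $\epsilon$. There are thus at least $1/((N+1)\epsilon)$ query sequences.

Split $[0,1)$ into $\lceil1/\delta\rceil\le2/\delta$ half-open bins of length at most $\delta$. The information set of any query sequence meets at least $L$ bins, and one of those bins contains at most $N/L$ of its queries. Take a true value in that bin and that information set. The bin determines the response to every query outside it. The sequence can therefore be reconstructed from the bin and at most $N/L$ responses. Hence there are at most $(2/\delta)2^{N/L}$ sequences, and comparing the two counts gives the inequality.

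The matching upper bound is given by the Replicated Bisection strategy of Tsitsiklis, Xu and Xu (2021, Section 5). It is deterministic, is $(\epsilon,\delta,L)$-private, and uses $L\lceil\log(1/(L\epsilon))\rceil+L-1$ queries. ∎
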